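# Rounding the Batch in Private Worst-Case Group Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stratified sampling trains fair and private models by filling each minibatch in proportion to learned group weights. These proportions must be rounded to integers, a step that existing convergence analysis omits. We show that the rounding rule decides whether training converges.

Among finite, monotone rules satisfying mild regularity conditions, the convergent ones are exactly the affine maximizers of the log-weights. They include the Jefferson and Webster methods for apportioning parliaments, which converge at every batch size. Largest-remainder rounding fails, as does the rule in the recent ASC algorithm. With at least four groups and batch size at least 42, *every* deterministic rule in our class that rounds each share up or down fails. Finally, convergent deterministic rounding has a cost under privacy. With $n$ records per group its optimal error is $\Theta(n^{-1/2})$, compared with $O(n^{-1})$ for unbiased random rounding.

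## 1 Introduction

Private worst-group optimization seeks a model that serves every group well while protecting each training record. Zhou and Bassily (2024) do this by learning group weights $\lambda$ and drawing each batch from one randomly selected group. The ASC algorithm of Cairney-Leeming, Sanyal and Lampert (2026) instead gives group $g$ a share $M\lambda_g$ of each batch of size $M$, which removes the between-group sampling variance.

Their analysis takes these shares to be exact, whereas the algorithm rounds them. The rounding error is a bias, so it need not average out. However, it sits inside a feedback loop: an under-sampled group accumulates loss and gains weight. This leads to our question: *which rounding errors does group reweighting correct by itself?*

Dividing $M$ slots among $G$ groups is the classical apportionment problem, and the answer resembles a classical dividing line in that theory. We make the following contributions:

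1. An error floor of order $G/M$ for ASC's rule, matching the generic bias bound.
2. A convergence guarantee for divisor methods, valid even when $M\ll G$.
3. A characterization of the convergent rules, and a proof that convergence conflicts with deterministically rounding every share up or down.
4. Matching upper and lower bounds, in the group size, for deterministic rounding under privacy.

## 2 Worst-Group Optimization with Integer Batches

A *problem* consists of a compact convex set $\Theta\subset\mathbb R^d$ of diameter $D$, a starting point $\theta_1$, and $G\ge2$ empirical group losses $L_g:\Theta\to[0,1]$. Per-record losses are convex, lie in $[0,1]$, and have subgradients of norm at most 1. Write $L=(L_1,\dots,L_G)$, let $\Delta$ be the probability simplex, and put $\Lambda=\log(2G)$.

**Rounding rules.** Scores $y\in\mathbb R^G$ determine weights $\lambda_g(y)\propto e^{y_g}$ and *quotas* $q=M\lambda$. A *rule* maps the weights to a possibly random vector $m$ of nonnegative integers with sum $M$. Its mean allocation is $r(y)=\mathbb E[m]/M$, and its bias is
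$$\delta=\sup_y\|r(y)-\lambda(y)\|_1 .$$

**The algorithm.** We insert the rule into the noisy worst-group optimization (WGO) scheme analyzed by Cairney-Leeming et al. Starting from $y_1=0$, with $r_t=r(y_t)$,
$$
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\eta\Big(\sum_g r_{t,g}\nabla L_g(\theta_t)+\zeta_t\Big)\Big),\qquad
y_{t+1}=y_t+\beta\big(L(\theta_t)+\tau Z_t\big). \tag{1}
$$
The $Z_t$ are fresh standard Gaussian vectors. The term $\zeta_t$ collects sampling noise, privacy noise and any fresh randomness of the rule. Given the past, it has mean zero and second moment at most $s^2$. With $\bar\theta=\frac1T\sum_{t\le T}\theta_t$, the error is
$$\mathrm{Err}=\mathbb E\max_g L_g(\bar\theta)-\min_\theta\max_gL_g(\theta).$$

**Consistency.** Step sizes, chosen as functions of $T$, are *admissible* if $\eta=O(T^{-1/2})$, $\eta T\to\infty$, and $\beta=\kappa\eta$ for a constant $\kappa>0$. A rule is *consistent* if $\mathrm{Err}\to0$ for every problem, all fixed noise levels $s,\tau$, and all admissible step sizes.

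## 3 Differential privacy

Neighboring datasets differ by replacing one record within a group, and every group has at least $n\ge M$ records. Rounding post-processes the released weights, so ASC's privacy proof applies to any rule.

The $T$ loss releases in (1) satisfy Rényi differential privacy (RDP) with parameters $\big(\alpha,\alpha T/(2n^2\tau^2)\big)$ (Mironov, 2017). A budget $\varepsilon$ for these releases therefore fixes
$$\rho:=\frac{\tau}{\sqrt T}=\frac1n\sqrt{\frac{\alpha}{2\varepsilon}}, \tag{2}$$
regardless of $T$.

For the gradients, fix an integer $\alpha\ge2$ and add Gaussian noise of constant scale $z$ to the batch sum. By Theorem 9 of Wang, Balle and Kasiviswanathan (2019), each step has RDP cost at most $2\alpha(M/n)^2(e^{4/z^2}-1)+O(n^{-3})$. Thus, for fixed $M,d$ and large $n$, any fixed budget allows $T=n^2$ steps with constant $s,\tau$ and no active clipping.

## 4 Rounded WGO: Nearest-integer baseline

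ASC rounds each quota to the nearest integer. It spreads any shortfall uniformly at random over all groups, and removes any surplus at random from groups with nonzero counts. Each stage moves the counts by at most $G/2$ in $\ell_1$, so $\delta\le G/M$.

**Proposition 1.** *Under admissible step sizes, every rule has $\limsup_T\mathrm{Err}\le\delta/2$. For ASC's rule, let $G=6j$ and $M=(3i+1)j$, with integers $j\ge1$ and $i\ge0$. There is a one-dimensional linear problem on which*
$$\mathrm{Err}\to\frac{G}{48M}$$
*whenever $\eta\to0$, $\eta T\to\infty$, $\beta T\to\infty$ and $\beta\tau\sqrt T\to0$.*

The floor arises because leftover slots go to groups of negligible weight (Appendix A). The conditions include the step sizes in the convergence theorem of Cairney-Leeming et al. That theorem assumes unbiased updates, so it does not cover the rounded algorithm.

## 5 Rounded WGO: Divisor methods

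Given divisors $0<d_1<d_2<\cdots$, a *divisor method* awards the slots to the $M$ largest quotients $\lambda_g/d_i$. Jefferson's method uses $d_i=i$, and Webster's uses $d_i=i-\frac12$. Equivalently, $m$ maximizes
$$\sum_gm_gy_g-\sum_g\sum_{i\le m_g}\log d_i.$$

More generally, a rule is an *affine maximizer* if $r(y)\in\partial\Phi(y)$ for all $y$, where
$$\Phi(y)=\max_{v\in S}\big(\langle v,y\rangle-\psi(v)\big). \tag{3}$$
Here $S\subset\Delta$ is finite and contains every vertex $e_g$, and $\psi:S\to\mathbb R$ is arbitrary.

**Theorem 2.** *Suppose $r(y)\in\partial\Phi(y)$ for a convex function satisfying $\Phi(y)-\Phi(0)\ge\max_gy_g-H$. For every integer $1\le h\le T$,*
$$
\begin{aligned}
\mathrm{Err}\le{}&\frac{D^2}{2\eta T}+\frac{\eta(1+s^2)}2+\frac H{\beta T}+\tau\sqrt{\frac{2\Lambda}T}+\beta\Big(\frac{\tau^2}2+\frac h4\Big)\\
&+\delta\Big(\frac{3h}T+3\tau\sqrt{\frac{2\Lambda}h}+\eta h+\eta s\sqrt h\Big).
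\end{aligned}
$$
*In particular, every affine maximizer is consistent. Suitable step sizes give $\mathrm{Err}=O(A)$, where*
$$A=\sqrt{\frac{s^2+(1+\tau^2)\Lambda}{T}}+\sqrt{\delta\Lambda\rho} \tag{4}$$
*and the implied constant depends only on $D$ and an upper bound for $H/\Lambda$. For Jefferson's method, one may take $H=\log G$, and $\delta\le\min(2,2G/M)$.*

*Proof sketch.* Almost everywhere, the rounding error is the gradient of $\Phi(y)-\log\sum_ge^{y_g}$. Its contribution should therefore telescope along the trajectory. Since $r$ is discontinuous, we compare scores $h$ steps apart and use the fact that the model moves slowly. Appendix A gives the proof. ∎

Without loss noise, Jefferson's method thus matches the usual unrounded guarantee at every batch size. Being deterministic, it also adds no between-group variance to $s^2$.

## 6 Relation to Prior Work

The reweighting analyses of Zhou and Bassily (2024) and Cairney-Leeming et al. (2026) use unbiased updates. This is the case $\delta=0$ of Theorem 2, and it can be realized by systematic random rounding (Madow, 1949; Grimmett, 2004). For a biased rule, their argument gives only the $\delta/2$ bound of Proposition 1. Abernethy et al. (2022) prove non-private convergence when the whole batch goes to the currently worst group.

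Divisor methods and their optimization form are classical. Balinski and Young (2001) showed that staying within quota conflicts with population monotonicity. Gölz, Peters and Procaccia (2022) and Varshney (2026) strengthen that result. Our Theorem 5 is an analogue in which convergence replaces population monotonicity, with $G$ and $M$ held fixed. Cembrano et al. (2025) study online apportionment using past allocations, whereas our rules see only the current weights.

Potential functions are standard in online learning (Cesa-Bianchi and Lugosi, 2006), and Gofer and Mansour (2016) use them to characterize algorithms with nonnegative regret. Passing from local monotonicity to a convex potential is an idea from mechanism design (Rochet, 1987; Saks and Yu, 2005). Our counterexample uses the known tendency of relay feedback systems to oscillate (Tsypkin, 1984). We are not aware of earlier work relating apportionment rules to the convergence of worst-group optimization.

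## 7 Consistency Analysis

A rule has a *wall* at $y^\circ$ if there are a $C^1$ function $\varphi$ of the weights, vanishing at $y^\circ$, and allocations $r^+\ne r^-$ such that, near $y^\circ$,
$$r=r^+\text{ on }\{\varphi>0\},\qquad r=r^-\text{ on }\{\varphi<0\},\qquad r\in[r^-,r^+]\text{ on }\{\varphi=0\}.$$
The wall is *skew* if $\nabla_y\varphi(y^\circ)$ and $r^+-r^-$ are linearly independent. One skew wall, however small its jump, prevents convergence.

**Theorem 3.** *Suppose a rule has a skew wall, and fix $\kappa>0$. There is a smooth convex problem in dimension four on which $\liminf_T\mathrm{Err}>0$ for all admissible step sizes with ratio $\kappa$ and all fixed noise levels.*

*Proof sketch.* One coordinate steers the scores to the wall. Two more make the scores move away from the wall after each crossing before they return. A fourth turns this oscillation into excess loss that survives averaging. See Appendix B. ∎

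For $G\ge3$, two familiar rules have skew walls.

**ASC's rule, for every $M\ge1$.** Take $q_1=M-\frac12$ and $q_2\ne q_3$. The jump is proportional to $e_1-\mathbf 1/G$, whose second and third coordinates agree. The normal is proportional to $e_1-\lambda$, whose second and third coordinates differ.

**Hamilton's rule, for every $M\ge2$.** This rule rounds down and gives the leftover slots to the largest remainders. Take $q_1=M-0.6$ and $q_2=0.4$. The jump is proportional to $e_1-e_2$, and $\varphi=\lambda_1-\lambda_2-(M-1)/M$. But $\partial\varphi/\partial y_3=-\lambda_3(\lambda_1-\lambda_2)\ne0$.

To obtain a converse, call a rule *regular* if it satisfies the following conditions.

- **Finiteness.** $r$ takes finitely many values, each on a semialgebraic set of weights.
- **Ties.** $r(y)$ is a convex combination of values taken on open sets arbitrarily near $y$.
- **Monotonicity.** $r_g$ is nondecreasing in $y_g$.
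- **Unanimity.** $r=e_g$ when $\lambda_g$ is sufficiently close to 1.

Hamilton's rule and the divisor methods are regular when ties are broken in a fixed order.

**Theorem 4.** *For a regular rule, the following are equivalent: it is consistent; it has no skew wall; it is an affine maximizer.*

A deterministic rule *stays within quota* if $m_g\in\{\lfloor q_g\rfloor,\lceil q_g\rceil\}$ for all $g$. We require this of all tied outcomes, meaning every batch that the rule outputs arbitrarily near the given weights. Hamilton's rule has this property.

**Theorem 5.** *If $G\ge4$ and $M\ge42$, no deterministic regular rule that stays within quota is consistent.*

Both proofs are in Appendix C.

## 8 The Cost of Determinism under Privacy

The last term of (4) appears only when rounding bias and loss noise are both present. Its dependence on $\rho$ is optimal.

**Theorem 6.** *For every deterministic affine maximizer, there are $c>0$ and a two-dimensional linear problem with $D\le1$ such that*
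$$\mathrm{Err}\ge c\sqrt\rho .$$
*This holds for all $T\ge4$, $0<\rho\le1$ and $\eta,\beta>0$, with independent gradient noise $\zeta_t\sim\mathcal N(0,\sigma^2I)$ of any scale $\sigma\ge0$.*

*Proof sketch.* Loss noise holds the scores on one side of a wall for long periods, during which the model drifts. Small steps limit the drift, but leave the model near its starting point. See Appendix D. ∎

For fixed $G,M,d$ and privacy budget, the calibration in Section 3 gives three regimes.

| Rule | Worst-case error with $n$ records per group |
|---|---|
| Unbiased random rounding | $O(1/n)$ |
| Deterministic affine maximizers, optimally tuned | $\Theta(1/\sqrt n)$ |
| Rules with a skew wall, admissible step sizes | $\Omega(1)$ |

## 9 Conclusion and future directions

For regular rules, reweighting corrects rounding exactly when the allocation is a subgradient of a convex function of the scores. Closeness to the quotas does not suffice. Our results favor unbiased random rounding, redrawn at each step, or a divisor method when counts must be deterministic. Either choice preserves ASC's privacy guarantee.

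We have studied convex losses, averaged iterates, reweighting at every step, and inactive clipping. Theorem 3 fixes the ratio $\beta/\eta$, and its problem depends on that ratio. The floors are small when $G\ll M$, and we make no claim about ASC's reported experiments. The optimal dependence of Theorem 6 on $G$ and $M$ remains open.

## A Convergence and the bias floor

Write $L^t=L(\theta_t)$, $\lambda_t=\lambda(y_t)$ and $F(y)=\log\sum_ge^{y_g}$. Expanding squared distances in (1) gives, for every fixed $\theta\in\Theta$,
$$\mathbb E\sum_t\langle r_t,L^t-L(\theta)\rangle\le\frac{D^2}{2\eta}+\frac{\eta T(1+s^2)}2. \tag{5}$$
Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\sum_t\langle\lambda_t,L^t\rangle\ge\frac{\mathbb EF(y_{T+1})-F(0)}\beta-\beta T\Big(\frac18+\frac{\tau^2}2\Big). \tag{6}$$
We also use $\mathbb E\|Z_1+\dots+Z_i\|_\infty\le\sqrt{2\Lambda i}$.

**Proof of Theorem 2.** Put $V=\Phi-F$. This function is $\delta$-Lipschitz in $\ell_\infty$, since its gradient is $r-\lambda$ almost everywhere. The subgradient inequality for $\Phi$ and Hoeffding's lemma for $F$ yield
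$$V(y_t)-V(y_t-\beta hL^t)\le\beta h\langle r_t-\lambda_t,L^t\rangle+\beta^2h^2/8. \tag{7}$$

For fixed $t$, the numbers $a_i=\mathbb E\|\theta_{t+i}-\theta_t\|^2$ satisfy $a_{i+1}\le(\sqrt{a_i}+\eta)^2+\eta^2s^2$. Induction gives $\sqrt{a_i}\le\eta(i+s\sqrt i)$.

For $t>h$,
$$y_t-\beta hL^t-y_{t-h}=\beta\sum_{i=1}^h\big(L^{t-i}-L^t+\tau Z_{t-i}\big).$$
The expected $\ell_\infty$ norm of this vector is at most $\beta hE_h$, where $E_h=\eta h+\eta s\sqrt h+\tau\sqrt{2\Lambda/h}$. Hence (7) implies
$$\mathbb E\langle r_t-\lambda_t,L^t\rangle\ge\frac{\mathbb E[V(y_t)-V(y_{t-h})]}{\beta h}-\delta E_h-\frac{\beta h}8 .$$

Sum over $h<t\le T$. The differences telescope to the last $h$ values of $V(y_t)$ minus the first $h$. In expectation, each is within $\delta\beta(h+\tau\sqrt{2\Lambda h})$ of $V(y_{T+1})$ or $V(0)$, respectively. Each of the first $h$ inner products is at least $-\delta$. Therefore
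$$\mathbb E\sum_t\langle r_t-\lambda_t,L^t\rangle\ge\frac{\mathbb EV(y_{T+1})-V(0)}\beta-\delta\big(3h+2\tau\sqrt{2\Lambda h}\big)-T\Big(\delta E_h+\frac{\beta h}8\Big). \tag{8}$$
By the assumption on $\Phi$ and convexity of the losses,
$$\frac{\mathbb E\Phi(y_{T+1})-\Phi(0)}\beta\ge T\,\mathbb E\max_gL_g(\bar\theta)-\tau\sqrt{2\Lambda T}-\frac H\beta. \tag{9}$$
Add (6) and (8), apply (9), and compare with (5) at a minimax optimum. Dividing by $T$ and using $h\le T$ proves the bound.

An affine maximizer has finite $H$, because $S$ contains the vertices. Taking $h=\lceil\eta^{-1/2}\rceil$ proves consistency.

For (4), we may assume $A\le1$. Set $\eta=1/(AT)$, $\beta=\Lambda\eta$ and $h=\lceil A^2T/\Lambda\rceil$. Then $h\le\min(T,2A^2T/\Lambda)$, and every term is $O(A)$.

For Jefferson's method, take $\psi(m/M)=-\frac1M\log\binom{M}{m_1,\dots,m_G}$. Then $\Phi(y)\ge\max_gy_g$ and $\Phi(0)\le\log G$. If $m_g+1\le q_g$, some other group has $m_k>q_k$. Moving a slot from $k$ to $g$ would increase $\prod_i\lambda_i^{m_i}/m_i!$, contradicting maximality. Thus $m_g>q_g-1$ for all $g$, which gives $\delta\le2G/M$. ∎

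**Proof of Proposition 1.** For the upper bound, replace (8) by $\langle r_t-\lambda_t,L^t\rangle\ge-\delta/2$ and use (9) with $\Phi=F$.

For the example, put $\omega=G/(48M)\le1/8$ and $\Theta=[0,1]$. Give $3j$ hard groups the loss $\frac34+\omega\theta$, and $3j$ easy groups the loss $(1-\theta)/2$. Here and in later examples, all records within a group are identical. The excess worst-group loss is $\omega\theta$.

The accumulated score noise tends to zero uniformly in probability, because $\beta\tau\sqrt T\to0$. Apart from this noise, the hard scores are equal and lead the easy scores by at least $\beta(t-1)/4$. So, outside an expected $o(T)$ steps, the hard quotas are close to $i+\frac13$ and round to $i$, while the easy quotas round to zero.

At these steps the shortfall is $j$, and the easy groups receive expected mass $j/(2M)=4\omega$. The slope of $\langle r_t,L\rangle$ is then at most $-\omega$. Applying (5) at $\theta=1$ gives $\omega\,\mathbb E\sum_t(1-\theta_t)=o(T)$. Hence $\mathrm{Err}\to\omega$. ∎

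## B Skew walls: proof of Theorem 3

We regard scores modulo $\mathbf 1$. Put
$$\nu=\nabla\varphi(y^\circ),\qquad r^*=\frac{r^++r^-}2,\qquad j=\frac{r^+-r^-}2.$$
Both $\nu$ and $j$ are orthogonal to $\mathbf 1$, and $r^*$ is not, so the three vectors are independent. Choose $a,b\in\mathbb R^G$ with
$$\langle a,r^*\rangle=\langle b,r^*\rangle=0,\qquad\langle a,j\rangle=\langle b,j\rangle=1,\qquad\langle a,\nu\rangle=-1,\qquad\langle b,\nu\rangle=3.$$
Let $w=2a+b$, so that $\langle w,j\rangle=3$ and $\langle w,\nu\rangle=1$. Near the wall, $r=r^*+\chi j$, where $\chi\in[-1,1]$ equals the sign of $\varphi$ off the wall.

**Geometry.** Choose a closed ball $B$ about $y^\circ$, inside the wall's neighborhood, on which
$$|\langle\nabla\varphi-\nu,a\rangle|\le0.01,\qquad|\langle\nabla\varphi-\nu,b\rangle|\le0.01.$$
Within $B$, the function $\varphi$ is strictly increasing along the line $\mathcal L=y^\circ+\mathbb Rw$. By compactness, there is $\varrho>0$ such that
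$$y\in B,\quad\operatorname{dist}(y,\mathcal L)\le\varrho,\quad|\varphi(y)|\le\varrho\quad\Longrightarrow\quad y\in\tfrac12B, \tag{10}$$
where $\frac12B$ is the concentric ball of half the radius.

Choose $y'\in\mathcal L$ and a closed ball $B'\subset B$ about $y'$, of radius at most $\varrho/2$, on which $-\varrho/2<\varphi<0$. Represent $y'$ with nonnegative coordinates.

**The problem.** Let $C_0=1+\max(\|a\|_\infty,\|b\|_\infty)$. Write $\theta=(cP,cQ,cU,k)$, with domain
$$|P|,|Q|\le C_0,\qquad0\le U\le1,\qquad-1\le k\le K.$$
Start at $(0,0,0,K)$ and define
$$L_g=\frac12+\frac1{8K}\Big(k+\frac{3y'_g(k_+)^2}{\kappa K^3}\Big)+c^2\Big(P^2+\frac{Q^2}2+2a_gP+b_gQ+\frac{(w_g+1)U}{20}\Big).$$
We choose $K$ large and then $c$ small. The losses are then convex, smooth, 1-Lipschitz and $[0,1]$-valued.

At $(0,0,0,-1)$, every loss equals $\frac12-\frac1{8K}$. Averaging the losses with weights $r^*$ therefore shows that
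$$\text{the excess worst-group loss at }\theta\text{ is at least }c^2U/20. \tag{11}$$

**Noise.** Let $X_t=\eta\sum_{i<t}(\zeta_i,\tau Z_i)$. Since $\eta^2T$ is bounded, Doob's inequality gives, for each $\epsilon>0$, a constant $p\in(0,1)$ such that
$$\max_{t\le pT}\|X_t\|\le\epsilon$$
with probability at least $1/2$. We work on this event, for $t\le pT$, in rescaled time $v=\eta t$. Below, $o(1)$ denotes a quantity that tends to zero with $(\epsilon,\eta)$, uniformly in $t$, for the fixed problem. We choose $\epsilon$ small and then $T$ large.

Summation by parts shows that noise changes a contracting scalar linear recursion by at most twice its largest partial sum, for the same inputs. Hence $P,Q$ follow
$$\dot P=-2(P+\langle a,r\rangle),\qquad\dot Q=-(Q+\langle b,r\rangle) \tag{12}$$
up to $o(1)$, with the actual allocations as inputs. In particular, they never reach their endpoints.

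For $k$ and $U$, we obtain one-sided bounds by summing the recursion from the last visit to the relevant endpoint. Noise again contributes $o(1)$. Every single step also has size $o(1)$.

**Step 1: reaching the wall's neighborhood.** For any allocation, $k$ has drift $-(1+O(K^{-2}))/(8K)$. Thus $k<0$ at all times after $v_0=8K(K+1)$, and
$$\int_0^{v_0}(k_+)^2\,dv=\frac{8K^4}3\big(1+O(K^{-2})\big)+o(1).$$
It follows that $y(v_0)=(1+O(K^{-2}))y'+O(c^2v_0)+o(1)$, which lies in $B'$. After $v_0$, the coordinate $k$ has no effect on score differences.

**Step 2: confinement.** While $y\in B$, put $I_t=y_t+\kappa c^2(aP_t+bQ_t)$. Substituting (1) gives the exact identity
$$I_{t+1}-I_t=\eta\kappa c^2(U_t/20-\chi_t)\,w+\Gamma(X_{t+1}-X_t)$$
for a fixed linear map $\Gamma$. Hence
$$\operatorname{dist}(y,\mathcal L)\le\varrho/2+O(c^2)+o(1)\le\varrho.$$
Steps 3 and 4 show that $|\varphi(y)|\le\varrho$ as long as $y\in B$. By (10) and the small size of single steps, the scores therefore never leave $B$.

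Put $x=\varphi(y)/(\kappa c^2)$. Apply the chain rule to the scores with their accumulated noise subtracted. Uniform continuity of $\nabla\varphi$ shows that, on bounded time intervals, increments of $x$ equal the integral of
$$f=3Q-2P+e,\qquad|e|\le0.02|P|+0.01|Q|+1.03/20, \tag{13}$$
up to $o(1)$.

**Step 3: the first crossing.** While $x<0$, we have $\chi=-1$, and (12) drives $P,Q$ exponentially to 1. Both come within $0.0005+o(1)$ of 1 in a time depending only on $C_0$. During that time, $\varphi$ changes by $O(c^2)+o(1)$, so it remains in $(-\varrho,0)$.

Afterwards $f\ge0.9$, so $x$ reaches zero in bounded time. From then on $|P|,|Q|\le1.001$, because $|\chi|\le1$. Consequently $|e|\le0.09$.

**Step 4: oscillation.** Call a time an *upward entry* if $x=o(1)$ and $Q\ge0.8$, and a *downward entry* if $x=o(1)$ and $Q\le-0.8$. Step 3 ends at an upward entry. Measure time from any such entry.

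For $v\le0.001$, we have $f\ge1/4$ regardless of $\chi$. Thus $x>0$ on this interval, except for an initial time $o(1)$. Let $v_*$ be the first later time at which $x\le0$. Until then,
$$P=-1+(1+P(0))e^{-2v}+o(1),\qquad Q=-1+(1+Q(0))e^{-v}+o(1).$$
Substituting into (13) and integrating gives
$$\underline x(v)-o(1)\le x(v)\le6-0.9v+o(1),$$
where
$$\underline x(v)=-1.1v+5.4(1-e^{-v})-2(1-e^{-2v}).$$

The derivative $\underline x'(v)=4(1.1-e^{-v})(e^{-v}-0.25)$ changes sign once, from positive to negative. Also $\underline x(0)=0$ and $\underline x(2.5)>0.2$. So $\underline x$ has a positive minimum on $[0.001,2.5]$, and $2.5<v_*\le7$. At that time,
$$Q\le-1+2.001e^{-2.5}+o(1)<-0.8.$$
Hence $v_*$ is a downward entry. Its overshoot is at most one step, so errors do not accumulate between entries.

The same argument with signs reversed leads from a downward entry to an upward one. The oscillation continues throughout $t\le pT$, with $|x|\le7$ and hence $|\varphi|\le\varrho$.

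**Step 5: excess loss.** The drift of $U$ is $-(3\chi+1)/20$. After each downward entry, therefore, $U(v)\ge v/10-o(1)$ for $v\le2.5$. Each full cycle lasts at most 14 time units and contributes at least $0.3$ to $\int U\,dv$.

Since $\eta pT\to\infty$, the average of $U$ over the first $pT$ steps is eventually at least $0.02$. Moreover, $U\ge0$ at all steps and on every sample path. Applying (11) at $\bar\theta$ gives
$$\liminf_T\mathrm{Err}\ge pc^2/2000>0.\qquad∎$$

## C Characterization and quota

**Proof of Theorem 4.** By Theorems 2 and 3, it remains to show that a regular rule without skew walls is an affine maximizer.

We use semialgebraic stratification (Bochnak, Coste and Roy, 1998, §9.1). It partitions the open simplex into finitely many connected smooth manifolds on which $r$ is constant, such that the frontier of each is a union of lower-dimensional ones. Pull this partition back to $\mathbb R^G$. Let $N$ be the closed union of the strata of codimension at least two.

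Near a point outside $N$, either $r$ is constant or it has a smooth wall. The tie condition controls its values on the wall. As no wall is skew, the normal is everywhere parallel to $r^+-r^-$. The wall is therefore locally a hyperplane $\langle r^+-r^-,y\rangle=\text{const}$.

Choose $g$ with $r^+_g>r^-_g$. Monotonicity in $y_g$ places $r^+$ on the side where this inner product is larger. So $r$ is locally a subgradient of a maximum of two affine functions. Its distributional derivative is thus symmetric and positive semidefinite outside $N$.

The set $N$ has zero $(G-1)$-dimensional Hausdorff measure. Covering any compact part of it by small balls gives smooth cutoffs in $[0,1]$ that vanish near that part, tend to 1 almost everywhere, and have gradients tending to zero in $L^1$. Multiply test functions by these cutoffs. Since $r$ is bounded, symmetry and positive semidefiniteness extend to all of $\mathbb R^G$.

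Hence $r=\nabla\Phi$ almost everywhere for a convex $\Phi$. Let $S$ be the set of values that $r$ takes on open sets. Supporting planes of equal slope coincide, so $\Phi$ has the form (3). The tie condition gives $r(y)\in\partial\Phi(y)$ everywhere, and unanimity puts every vertex in $S$. ∎

**Proof of Theorem 5.** Suppose such a rule is consistent, and take $S,\Phi$ from the preceding proof. Each element of $S$ is an integer batch divided by $M$. It maximizes (3) on a polyhedron with nonempty interior, and it is the rule's output in that interior. Thus every maximizing batch satisfies quota.

Identify $m\in\mathbb Z_{\ge0}^3$ with the batch $(m_1,m_2,m_3,M-|m|,0,\dots,0)$, where $|m|=m_1+m_2+m_3$. Let $\Psi(m)$ denote $M\psi$ at the corresponding allocation. Consider two families of tetrahedra:

- $\{m,m+e_1,m+e_2,m+e_3\}$ with $|m|=10$. There are 66 of these.
- $\{p,p-e_1,p-e_2,p-e_3\}$ with $|p|=11$ and all $p_i\ge1$. There are 45 of these.

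For each tetrahedron, some score vector makes all four vertices maximizers. To see this, note that the conjugate $\Phi^*$ is polyhedral with domain $\Delta$, so every point of $\Delta$ belongs to some $\partial\Phi(y)$. In particular, the barycenter is a convex combination of batches maximizing at one $y$.

By quota, each coordinate takes at most two consecutive values among the batches used. The barycenter has four non-integer coordinates, and all others are zero. This forces the batches used to be vertices of the tetrahedron. Affine independence forces all four to occur.

Lowering the scores of groups $5,\dots,G$ preserves these maximizers. In the limit, the first four quotas sum to $M$, and $M-11\le q_4\le M-10$. A tie between $m$ and $m+e_i$ means that $q_i/q_4=e^{\Psi(m+e_i)-\Psi(m)}$. For $|m|=10$, define
$$t_i(m)=(M-10)\,e^{\Psi(m+e_i)-\Psi(m)}-m_i .$$

At a tetrahedron of the first kind, $q_i\ge m_i$. Therefore $t_i(m)\ge0$, and
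$$\sum_{i=1}^3t_i(m)\le\frac{11(M-10)}{M-11}-10=\frac M{M-11}.$$
At a tetrahedron of the second kind, $\sum_{i\le3}q_i/q_4\ge10/(M-10)$. Therefore
$$\sum_{i=1}^3t_i(p-e_i)\ge10-8=2.$$
Each $t_i(m)$ appears in at most one sum of the second kind. Summing gives $90\le66M/(M-11)$, which forces $M\le41$. ∎

## D The privacy lower bound: proof of Theorem 6

Choose $a\in(0,1)$ different from the first coordinate of every $v\in S$. Put
$$w=\frac{e_1-a\mathbf 1}4,\qquad\omega=\frac12\min_{v\in S}|\langle w,v\rangle|\in(0,1/8].$$
On $\Theta=[0,\frac12]^2$, start at $(\frac12,\frac12)$ and use
$$L_g(u,u')=\tfrac12+(\omega+w_g)u+(\omega-w_g)u'.$$
Write $N_t=u_t+u'_t$, $\bar N=\frac1T\sum_t\mathbb EN_t$ and $R=\sqrt\rho$.

All losses equal $\frac12$ at the origin. Averaging them with any weights whose first coordinate is $a$ shows that $\mathrm{Err}\ge\omega\bar N$. Under every allocation in $S$, one coordinate has upward drift at least $\eta\omega$ per step.

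Choose an integer $J$ with $|S|^2(\sqrt G+2)/\sqrt J\le0.005$, and put $C=4(J+1)^2$.

**Small steps.** Suppose $\eta T\le C/R$. Compare each coordinate with the projected walk that has the same start and noise but no drift. By symmetry and monotonicity in the starting point, that walk has mean at least $1/4$. The two differ by at most $3\eta(t-1)/8$. Hence $\mathbb EN_t\ge1/4$ for $t-1\le1/(3\eta)$, and $\bar N\ge R/(12C)$.

**Large steps.** Suppose $\eta T>C/R$. We may assume $\bar N\le R/800$. Set $W=\lceil R/\eta\rceil$. Let $K=2$ if $W=1$, and $K=(J+1)W$ otherwise. When $W\ge2$, we have $W\le2R^2T/C$. So $K\le T/2$ in both cases.

By averaging, some deterministic $t\le T-K$ satisfies
$$\mathbb E\Big[\frac1K\sum_{i=t}^{t+K-1}N_i+N_{t+K}\Big]\le4\bar N. \tag{14}$$
We claim that, with probability at least $0.99$, the last $W$ updates before $t+K$ all use one allocation in $S$. For $W=1$, this holds because ties have probability zero after the first step.

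For $W\ge2$, Markov's inequality gives $\sum_{i=t}^{t+K-1}N_i\le KR$ with probability at least $0.995$. Our choice of $C$ ensures that $KR\le\tau\sqrt W$. For distinct $v,v'\in S$, consider
$$g_i=\frac{\langle v-v',y_i\rangle-\psi(v)+\psi(v')}{\beta\tau\|v-v'\|_2\sqrt W}.$$
On that event, $g_i$ is within $\sqrt G$ of $g_t+\mathcal B_{(i-t)/W}$ for $t\le i\le t+K$. Here $\mathcal B$ is a standard Brownian motion interpolating the Gaussian sums, independent of $g_t$. The sign of $g_i$ is therefore constant and nonzero over the last $W$ updates, unless
$$|g_t+\mathcal B_J|\le\sqrt G+\max_{0\le x\le1}|\mathcal B_{J+x}-\mathcal B_J|.$$
The maximum is independent of $(g_t,\mathcal B_J)$ and has mean at most 2. The Gaussian density bound gives probability at most $(\sqrt G+2)/\sqrt J$ for this event. A union bound over pairs proves the claim.

It remains to control the gradient noise. Let $W'$ be the largest integer in $[1,W]$ with $\eta\sigma\sqrt{W'}\le1/100$, or 1 if there is none. Consider the event that, in both coordinates:

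- the noise displacement over the last $W'$ updates is at least $\eta\sigma\sqrt{W'}$;
- the noise displacement over the last $i$ updates is at least $-1/4$, for every $i<W'$.

The Gaussian tail and Kolmogorov's inequality give it probability at least $0.158^2-32/10^4>0.02$.

With probability at least $0.01$, this event and the claim both hold. Consider the coordinate with upward drift. Summing its last $W'$ updates, or only those since its last visit to $\frac12$, gives
$$N_{t+K}\ge\min\big(\tfrac14,\ \omega\eta W'+\eta\sigma\sqrt{W'}\big).$$
If $W'=W$, this is at least $\omega R$. Otherwise it is at least $1/200$. In both cases it is at least $\omega R/25$, so (14) gives $\bar N\ge\omega R/10^4$.

In every case, $\mathrm{Err}\ge c\sqrt\rho$ for a constant $c>0$ depending only on the rule. ∎
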